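# LIMITS OF NORMAL APPROXIMATION FOR KERNEL DENSITY ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract**

The normal approximation of a kernel density estimator is usually improved by adding Edgeworth terms. In this paper, we determine how far it can be improved by the choice of the kernel alone. The estimator is centered at the true density and divided by its exact standard deviation. For a Hölder class of densities bounded away from zero on a compact interval, we obtain the minimax order of the Kolmogorov distance to the normal law. The minimum is over all kernels, possibly signed and depending on $n$, for which the estimator has variance at most $V/n$, where $1\le V\le n$. For smoothness 5 and $V\asymp n^{1/4}$, the order is $n^{-67/88}$. On this class, therefore, the residual $o(n^{-3/4})$ of Umeno and Maesono (2013) is attainable without any correction term. A fixed compactly supported kernel with their bandwidth cannot beat $n^{-5/8}$. For nonnegative second order kernels with shrinking support, at a point where the density and its second derivative are nonzero, we also find the best constant in the rate $n^{-1/3}$ and a kernel which attains it.

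*Key Words and Phrases:* Kernel estimator, Normal approximation, Edgeworth expansion, Minimax lower bound, Optimal kernel.

## 1. Introduction

Let $X_1,\dots,X_n$ be a random sample from a density $f$, which is to be estimated at the point $0$. For a real function $W$, consider

$$\hat f_W=\frac1n\sum_{j=1}^nW(X_j).$$

The usual estimator with kernel $K$ and bandwidth $h_n$ corresponds to

$$W_n(x)=h_n^{-1}K(-x/h_n).\tag{1}$$

As in Watson and Leadbetter (1963), we also allow the shape of the kernel to change with $n$, so that $W$ is arbitrary. With $\sigma_f^2=Var_f\,W(X_1)$, the error of the normal approximation is

$$\Delta_n(W,f)=\sup_y\left|P_f\Big(\frac{\sqrt n\,(\hat f_W-f(0))}{\sigma_f}\le y\Big)-\Phi(y)\right|.$$

Edgeworth expansions for (1) go back to Hall (1991). Hall (1992), Withers and Nadarajah (2008) and Calonico, Cattaneo and Farrell (2018) used such expansions to choose bandwidths for confidence intervals. For a fixed second order kernel, balancing bias and skewness gives the familiar error $n^{-1/3}$. Calonico, Cattaneo and Farrell (2022) studied optimal coverage errors within a family of local polynomial intervals. Umeno and Maesono (2013) assumed five derivatives, took $h_n=cn^{-1/4}$, and gave an explicit expansion of the above probability with residual $o(n^{-3/4})$. Its terms involve the unknown $f$ and its derivatives, and their Corollary 2.5 removes many of them by a choice of kernel.

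This raises the question of whether all the terms can be removed, and what error must then remain. Expansions for a fixed kernel cannot answer it, and we know of no earlier matching bounds over all kernels. We obtain such bounds on a Hölder class, for every smoothness and every variance bound between $1/n$ and $1$. The lower bound needs no Cramér condition, no higher moments and no restriction on the support of $W$. Studentized estimators are not treated.

Section 2 contains the results for arbitrary, fixed and nonnegative kernels. Section 3 tabulates the exponents and constants. The proofs are in the Appendix, and do not use the expansions cited above.

## 2. Optimal normal approximation

Throughout, $Z$ is a standard normal variable, with density $\phi$. For upper bounds we use the smoothing lemma of Esseen (1945). Let $F$ be a distribution function, and let $G$ have bounded variation, the same limits at $\pm\infty$ and a bounded derivative. In terms of their Fourier–Stieltjes transforms, for all $T>0$,

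$$\sup|F-G|\le C\int_{-T}^T\Big|\frac{\hat F(t)-\hat G(t)}t\Big|dt+\frac{C\sup|G'|}T,\tag{2}$$

where $C$ is absolute.

For lower bounds we pass from the sum back to one summand. This is in the spirit of the leading term method of Hall (1982) and Hall and Barbour (1984). We need a version without an additive remainder, since our errors can be as small as $n^{-2}$.

LEMMA 2.1. *Let $\xi_1,\dots,\xi_n$ be i.i.d. with characteristic function $\psi$ and sum $S$. Put $\delta=\sup_y|P(S\le y)-\Phi(y)|$ and $D(t)=\psi(t)^n-e^{-t^2/2}$.*

(i) *For each $T\ge1$ there is $\delta_T>0$ such that, if $\delta\le\delta_T$ and $|t|\le T$,*

$$D(t)=O(\delta^{2/3}),\qquad n\{\psi(t)-e^{-t^2/2n}\}=e^{(1-1/n)t^2/2}D(t)+O(|D(t)|^2).\tag{3}$$

*The implied constants depend only on $T$.*

(ii) *Let $g$ be a Schwartz function whose Fourier transform vanishes outside $[-1,1]$. If $\delta\le\delta_1$, then for all real $a$ and $0<\tau\le1$,*

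$$n\,|Eg(a+\tau\xi_1)-Eg(a+\tau Z/\sqrt n)|\le C_g\delta .$$

LEMMA 2.2. *Let $n\ge2$, $1\le m\le n$ and $a>0$. Let $\zeta_1,\dots,\zeta_n$ be i.i.d. with mean $0$, variance $1/n$ and characteristic function $\psi$. Assume that their law dominates $am^{3/2}/n$ times Lebesgue measure on an interval of length $am^{-1/2}$. Put $\lambda_k=n|E\zeta_1^k-E(Z/\sqrt n)^k|$ for $k=3,4,5$, and $\lambda_6=nE\zeta_1^6$. Then, with positive constants depending only on $a$,*

$$|\psi(t)|\le \exp\{-c\min(t^2,m)/n\},\tag{4}$$

$$\sup_y|P(\zeta_1+\dots+\zeta_n\le y)-\Phi(y)|\le C(\lambda_3+\lambda_4+\lambda_5+\lambda_6+m^{-2}).$$

Let $I=[-1,1]$, $s>0$, $L>0$ and $\nu=\lceil s\rceil-1$. Define

$$\|q\|_s=\max_{j\le\nu}\sup_I|q^{(j)}|+\sup_{x\ne y\in I}\frac{|q^{(\nu)}(x)-q^{(\nu)}(y)|}{|x-y|^{s-\nu}}.$$

Let $\mathcal F$ be the class of densities on $I$ with $f\ge\frac14$ and $\|f-\frac12\|_s\le L$. Let $\mathcal W(V)$ consist of all measurable $W$ with $0<\sigma_f^2\le V$ for every $f\in\mathcal F$. Further, put

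$$\ell_1=V^{-1},\qquad \ell_2=(nV)^{-\frac1s},\qquad \ell_3=(nV^{s+1})^{-\frac1{2s+1}},$$

$$\ell_4=\min\big\{(nV)^{-\frac3{2s+6}},\ V^{-\frac12}n^{-\frac3{8s+6}}\big\},$$

$$h_*=\max(\ell_1,\ell_2,\ell_3,\ell_4),\qquad \rho_*=\sqrt{n/V}\;h_*^s .$$

Our main result is the following.

THEOREM 2.3. *There are positive constants $c,C,n_0$, depending only on $s$ and $L$, such that for $n\ge n_0$ and $1\le V\le n$,*

$$c\min(1,\rho_*)\le\inf_{W\in\mathcal W(V)}\ \sup_{f\in\mathcal F}\Delta_n(W,f)\le C\min(1,\rho_*).$$

*The upper bound is attained by a bounded $W$ which vanishes outside $I$ and has integral $1$.*

PROOF. Given in the Appendix.

The scale $\ell_1$ is the usual conflict between bias and variance. The scale $\ell_2$ appears because the third cumulant is a cubic function of $f$. The scales $\ell_3$ and $\ell_4$ appear because $W^2$ and $W^4$ must carry large mass near $0$, which makes the second and fourth moments sensitive to $f$.

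The bandwidth $cn^{-1/4}$ gives an estimator with variance of order $n^{-3/4}$. For $s=5$ and $V\asymp n^{1/4}$ we have $h_*\asymp\ell_3\asymp n^{-5/22}$, which gives the next corollary.

COROLLARY 2.4. *Let $s=5$ and $v>0$. Then*

$$\inf_{W\in\mathcal W(vn^{1/4})}\ \sup_{f\in\mathcal F}\Delta_n(W,f)\asymp n^{-67/88}=o(n^{-3/4}).$$

The kernels constructed for Theorem 2.3 oscillate rapidly over all of $I$, and they use the smoothness of $f$ away from $0$. Their purpose is to show that the lower bound is sharp, and we do not propose them for practice. A fixed kernel cannot replace them.

THEOREM 2.5. *Let $K$ be square integrable, vanish outside $[-1,1]$ and have integral $1$. Let $W_n$ be given by (1), with $h_n\to0$ and $nh_n\to\infty$. Then, for every $s>0$, there is $c>0$ such that for large $n$,*

$$\sup_{f\in\mathcal F}\Delta_n(W_n,f)\ge c\Big\{\sqrt{\frac{h_n}n}+\frac1{nh_n}\Big\}\ge cn^{-2/3}.$$

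*If $s\ge4$, there is a kernel, polynomial on $[-1,1]$, for which the first inequality can be reversed, up to a constant, whenever $h_n=O(n^{-1/4})$.*

PROOF. Given in the Appendix.

For $h_n\asymp n^{-1/4}$ this bound is $n^{-5/8}$. It is the order of the secondary skewness term $A_{3,1/2}$ of Umeno and Maesono (2013), which survives when $\int K^3=0$.

Finally we consider nonnegative kernels, for which we obtain the exact constant at each fixed density. Define

$$\mu(K)=\int u^2K(u)du,\qquad R_j(K)=\int K(u)^jdu,\qquad J(K)=\frac{\mu(K)R_3(K)^5}{R_2(K)^8},$$

$$K_*(u)=\frac{2+\sqrt{4-3u^2}}{5+4\pi/(3\sqrt3)}\ \ (|u|\le1),\qquad K_*(u)=0\ \ (|u|>1).$$

Let $w=0.27846\ldots$ solve $we^{w+1}=1$. Put $(r,d)=(\frac15,\frac65)$ if $f''(0)<0$, and $(r,d)=(1-2w,2w)$ if $f''(0)>0$. Set

$$\Gamma(f)=d\,\phi(0)\Big\{\frac{|f''(0)|}{2\cdot6^5\,r\,f(0)^3}\Big\}^{1/6}.$$

THEOREM 2.6. *Let $f$ be a density on the real line, twice differentiable at $0$, with $f(0)>0$ and $f''(0)\ne0$.*

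(i) *Let $W_n\ge0$ be square integrable, with $\int W_n=1$, $\int xW_n(x)dx=0$ and supports shrinking to $\{0\}$. Then*

$$\liminf_{n\to\infty}n^{1/3}\Delta_n(W_n,f)\ge\Gamma(f)J(K_*)^{1/6}.$$

(ii) *If moreover $W_n$ has the form (1) for a fixed bounded $K$, then $J(K_*)$ may be replaced by $J(K)$. We have $J(K)>J(K_*)$ unless $K$ is a rescaling of $K_*$ almost everywhere.*

(iii) *If the kernel in* (ii) *is continuously differentiable and nonconstant on some interval, and*

$$h_n^3=\frac{rR_3(K)}{3n|f''(0)|\mu(K)R_2(K)},$$

*then $n^{1/3}\Delta_n(W_n,f)\to\Gamma(f)J(K)^{1/6}$. In particular, $K_*$ attains the bound in* (i).

PROOF. Given in the Appendix.

Thus $K_*$ plays the same role for the normal approximation as the kernel of Epanechnikov (1969) does for the mean squared error.

## 3. Numerical comparison

The entries below are computed from the formulas of section 2. Table 1 gives the exponent $\kappa$ in the minimax error $n^{-\kappa}$ of Theorem 2.3.

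Table 1. (Minimax exponent)

| $V$ | $s=2$ | $s=3$ | $s=4$ | $s=5$ | $s\ge6$ |
|---|---|---|---|---|---|
| $n^{1/4}$ | 1/8 | 3/8 | 5/8 | **67/88** | 7/8 |
| $n^{1/3}$ | 1/3 | 2/3 | 17/21 | 11/12 | 1 |
| $n^{1/2}$ | 13/20 | 7/8 | 81/76 | 5/4 | 5/4 |

In the first row, five is the least integer smoothness which gives $o(n^{-3/4})$, and no smoothness gives $o(n^{-7/8})$.

Table 2 compares nonnegative kernels, each with its best bandwidth. Its last column is the limiting ratio of the sample sizes needed for the same error.

Table 2. (Nonnegative kernels)

| Kernel | $J(K)$ | $\{J(K)/J(K_*)\}^{1/2}$ |
|---|---|---|
| $K_*$ | **0.0807** | 1 |
| Epanechnikov | 0.1017 | 1.12 |
| Biweight | 0.1181 | 1.21 |
| Triangular | 0.1335 | 1.29 |

## 4. Appendix

**Proof of Lemma 2.1**

We may assume $\delta>0$. Integrating by parts on $(-A,A]$ and bounding the two tails, we get

$$|D(t)|\le4\delta+2A|t|\delta+2A^{-2}.$$

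The choice $A=\delta^{-1/3}$ gives the first part of (3). For small $\delta$, the function $z(t)=e^{t^2/2}D(t)$ therefore satisfies $|z|\le\frac12$ on $[-T,T]$. By continuity and $\psi(0)=1$, we have $\psi(t)=e^{-t^2/2n}(1+z(t))^{1/n}$ with the principal branch. Since $n\{(1+z)^{1/n}-1\}=z+O(|z|^2)$ uniformly in $n$, the second part follows.

For (ii), write $g_1(y)=g(a+\tau y)=\int_{-1}^1e^{ity}\hat g_1(t)dt$. The norms $\|\hat g_1\|_1$ and $\|g_1'\|_1$ do not depend on $a$ or $\tau$. Fix a smooth compactly supported $\chi$ equal to $1$ on $[-1,1]$, and define $k_n$ by

$$\int e^{itx}k_n(x)dx=\chi(t)e^{(1-1/n)t^2/2}.$$

Then $\sup_n\|k_n\|_1<\infty$. Multiplying (3) by $\hat g_1$ and integrating, we obtain

$$n\{Eg_1(\xi_1)-Eg_1(Z/\sqrt n)\}=\int k_n(x)\{Eg_1(S+x)-Eg_1(Z+x)\}dx+O(\delta^{4/3}).$$

The difference under the integral is at most $\|g'\|_1\delta$ in absolute value. ∎

**Proof of Lemma 2.2**

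The law has a uniform component of mass $a^2m/n$. Since $1-|\sin x/x|\ge c\min(x^2,1)$, we get (4). Taylor's formula and $E\zeta_1^6\ge n^{-3}$ give $n|\psi(t)-e^{-t^2/2n}|\le C\sum_{k=3}^6\lambda_k|t|^k$. Using $|u^n-v^n|\le n|u-v|\max(|u|,|v|)^{n-1}$, we have

$$|\psi(t)^n-e^{-t^2/2}|\le Ce^{-c\min(t^2,m)}\sum_{k=3}^6\lambda_k|t|^k.$$

Now apply (2) with $T=m^2$. ∎

**Proof of Theorem 2.3**

Constants in this proof depend only on $s$ and $L$. Put $\rho(h)=\sqrt{n/V}\,h^s$ and $\omega(x)=\min(x,x^{s+1})$. The inequalities $h\ge\ell_i$, $i=1,\dots,4$, are respectively equivalent to

$$(Vh)^{-1}\le1,\tag{5}$$

$$n^{-1/2}V^{-3/2}\le\rho(h),\tag{6}$$

$$(nV)^{-1/2}(Vh)^{-s-1}\le\rho(h),\tag{7}$$

$$n^{-1}\omega(V^{-2}h^{-3})\le\rho(h).\tag{8}$$

The left sides are nonincreasing in $h$. Hence, if (5)–(8) hold up to constant factors, then $h\ge ch_*$.

*Lower bound, step 1: moment identities.* Fix $W\in\mathcal W(V)$ and put

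$$\delta=\sup_{f\in\mathcal F}\Delta_n(W,f),\qquad B=\sqrt{nV},\qquad \eta=\delta/n+n^{-4}.$$

We may assume that $\delta$ is smaller than any given positive constant.

Choose a real Schwartz function $g$ whose Fourier transform vanishes outside $[-\frac14,\frac14]$, such that $g(y)=y+O(y^8)$ at $0$. To obtain one, take $g_0$ with this Fourier support and $g_0(0)=1$, and multiply it by the Taylor polynomial of degree 7 of $y/g_0(y)$. For $1\le k\le4$, Lemma 2.1(ii) applies to $g^k$, and $|g(y)^k-y^k|\le Cy^8$ for all $y$.

Define the bounded function $U=Bg(W/B)$, which does not depend on $f$, and the linear functionals $M_k(q)=\int_IU^kq$. With $\xi_j=(W(X_j)-f(0))/(\sigma_f\sqrt n)$, we have

$$W(X_1)/B=f(0)/B+(\sigma_f/\sqrt V)\,\xi_1.$$

Also $E\{(f(0)+\sigma_fZ)/B\}^8=O(n^{-4})$. Lemma 2.1(ii) thus gives, uniformly on $\mathcal F$,

$$M_k(f)=E(f(0)+\sigma_fZ)^k+O(B^k\eta),\qquad k=1,\dots,4.\tag{9}$$

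In particular $M_2(f)=O(V)$. Eliminating $\sigma_f$ and using $1\le V\le B$, we get

$$M_3(f)=3f(0)M_2(f)-2f(0)^3+O(B^3\eta),\tag{10}$$

$$M_4(f)=3M_2(f)^2-2f(0)^4+O(B^4\eta).\tag{11}$$

*Step 2: linearity in $f$.* Let $f_0=\frac12$, and let $Q$ be the set of $q$ with $\int_Iq=0$ and $\|q\|_s\le\frac13\min(L,\frac14)$. Adding at most three elements of $Q$ to $f_0$ gives an element of $\mathcal F$. Fix a smooth $p\in Q$, compactly supported in $(-1,1)$, with $p(0)\neq0$.

Take the third difference of (10) along $f_0+jp$, $j=0,1,2,3$. Only the cubic term survives, so $12|p(0)|^3=O(B^3\eta)$. That is,

$$B^3\eta\ge c.\tag{12}$$

The cubic term in (10) can now be absorbed in the remainder. The mixed second difference in the directions $p$ and $q\in Q$ gives

$$p(0)M_2(q)+q(0)M_2(p)=O(B^3\eta).$$

Taking first $q=p$ and then a general $q$, we obtain the first bound in

$$\sup_{q\in Q}|M_2(q)|\le CB^3\eta,\qquad \sup_{q\in Q}|M_4(q)|\le CB^4\eta.\tag{13}$$

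The second follows by subtracting (11) at $f_0$ from (11) at $f_0+q$, and using $M_2(f)=O(V)$, $V\le B$ and (12). We also record that

$$\int_IU^2\le CV,\qquad \int_IU^4\le CV^2(1+n^2\eta).\tag{14}$$

*Step 3: mass near the origin.* Define $h$ by $h^s=AB\eta$, where $A$ is a large constant. Equivalently, $\rho(h)=An\eta$. For small $\delta$ and large $n$ we have $h\le1$.

A fixed small multiple of $h^sp(x/h)$ belongs to $Q$. By (9) with $k=1$,

$$\int U(x)p(x/h)dx=p(0)+O(1/A).$$

Fix $A$ so large that the remainder is at most $|p(0)|/2$. Then $\int_{-h}^h|U|\ge c$, and Hölder's inequality gives

$$\int_{-h}^hU^2\ge ch^{-1},\qquad\int_{-h}^hU^4\ge ch^{-3}.\tag{15}$$

*Step 4: detecting this mass.* Suppose that a function $v\ge0$ and numbers $H,x>0$ satisfy $\int_Iv\le C_1H$ and $\int_{-h}^hv\ge c_1Hx$. We claim that

$$x^{s+1}\le C\Big\{h^{s+1}+H^{-1}\sup_{q\in Q}\Big|\int_Ivq\Big|\Big\}.\tag{16}$$

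Put $u=c_1x/(4C_1)$, so that $u\le\frac14$. If $u<2h$, the claim is clear. Otherwise, note that $I$ contains at least $1/(2u)$ disjoint open intervals of length $2u$. On one of them, with center $z$, the integral of $v$ is at most $2uC_1H=c_1Hx/2$.

Fix a smooth $\chi$ with $0\le\chi\le1$, equal to $1$ on $[-\frac12,\frac12]$ and vanishing outside $(-1,1)$. For a small constant $c$, the function

$$q(t)=cu^s\{\chi(t/u)-\chi((t-z)/u)\}$$

belongs to $Q$ and satisfies $\int vq\ge cu^sc_1Hx/2$. This proves (16).

*Step 5: conclusion.* We check (5)–(8) up to constants, using $\rho(h)=An\eta$ and $h^{s+1}\le\rho(h)$.

- Inequality (5) follows from (14) and (15), and (6) follows from (12).
- For (7), apply (16) with $v=U^2$, $H=V$ and $x=(Vh)^{-1}$. By (13), $x^{s+1}\le C(h^{s+1}+Bn\eta)\le CB\rho(h)$.
- For (8), put $x=V^{-2}h^{-3}$. If $n^2\eta>1$, then (14) and (15) give $x\le Cn^2\eta$. If $n^2\eta\le1$, then (16) applies with $v=U^4$ and $H=V^2$, and gives $x^{s+1}\le C(h^{s+1}+n^2\eta)$. In both cases $\omega(x)\le Cn\rho(h)$.

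Thus $h\ge ch_*$, and $\delta+n^{-3}=n\eta\ge c\rho_*$. Since $\rho_*\ge n^{-1/2}V^{-3/2}\ge n^{-2}$, the lower bound follows.

*Upper bound, step 1: choice of scale.* It suffices to construct, for $4\le V\le n$, a function in $\mathcal W(C_0V)$ with error $O(\rho_*)$, where $C_0\ge1$ is a constant. Indeed, replacing $V$ by $V/C_0$ changes $\rho_*$ by a bounded factor. For $V<4C_0$ we have $\rho_*\ge c$, and $W(x)=(1+x)/2$ on $I$ will do.

Put $h=\min(h_*,V^{-1/2})\le\frac12$. Since $\ell_1,\ell_3,\ell_4\le V^{-1/2}$, this $h$ satisfies (5), (7) and (8). With $\omega_j=\omega(V^{-j}h^{1-2j})$ for $j=1,2$, we have $\omega_1\le1$ and

$$\max\big\{\rho(h),\ n^{-1/2}V^{-3/2},\ (nV)^{-1/2}\omega_1,\ n^{-1}\omega_2,\ n^{-2}V^{-3}h^{-5}\big\}\le\rho_*.\tag{17}$$

Only the last entry needs proof. If $h=V^{-1/2}$, it is at most $n^{-2}$. If $h=h_*$, the assertion is equivalent to $h_*\ge\ell_5:=(nV)^{-5/(2s+10)}$. For $s\ge\frac{10}3$ we have $\ell_2\ge\ell_5$. For $s\le\frac72$ we have $\ell_4\ge\ell_5$, because $\frac3{2s+6}\le\frac5{2s+10}$ and, writing $V=n^a$,

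$$\frac a2+\frac3{8s+6}\le\frac{5(1+a)}{2s+10}.$$

This inequality is linear in $a$. It holds at $a=0$, and at $a=1$ it is equivalent to $s\le\frac72$.

*Step 2: a randomized kernel.* Fix a bounded $K$, vanishing outside $[-1,1]$, with $\int K=1$ and $\int u^jK=0$ for $1\le j\le\nu$. Write $K_u(x)=K(x/u)/u$. For $f\in\mathcal F$, $|x|\le\frac12$ and $0<u\le\frac12$, Taylor's formula gives

$$\int K_u(y-x)f(y)dy=f(x)+O(u^s).\tag{18}$$

Let $A\ge1$ be a new large constant. Define $\tau(x)=A/h$ for $|x|\le h$, and $\tau(x)=\sqrt V$ otherwise. Then $\tau\ge\sqrt V$. For $j=1,2$, put

$$e_j=\tau^{2j}-V^j,\qquad u_j=A^{2j+1}V^{-j}h^{1-2j}.$$

Let $\bar e_j=e_j*K_{u_j}$ if $u_j\le\frac12$, and $\bar e_j=0$ otherwise. The function $e_j$ vanishes outside $[-h,h]$ and $\|e_j\|_1\le2A^{2j}h^{1-2j}$. Together with (18), this gives

$$|\bar e_j|\le2\|K\|_\infty V^j/A,\qquad\Big|\int(e_j-\bar e_j)f\Big|\le C_AV^j\omega_j.\tag{19}$$

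We prescribe the conditional moments

$$m_1=K_h,\quad m_2=\tau^2-\bar e_1,\quad m_3=3VK_h,\quad m_4=3(\tau^4-\bar e_2),\quad m_5=0.$$

By (19) and $Vh^2\le1$, we have $m_k/\tau^k=EZ^k+O(1/A)$ uniformly on $I$.

Let $p_0$ be the mixture of the uniform densities on $[-3,3]$ and $[-\sqrt2,\sqrt2]$ with weights $\frac17$ and $\frac67$. Its first five moments are those of $Z$, and $p_0\ge\frac1{42}$ on $[-3,3]$. Choose polynomials $\pi_1,\dots,\pi_5$ such that $\int_{-3}^3y^i\pi_k(y)dy=1\{i=k\}$ for $0\le i\le5$. We can fix $A$ so large that, for every $x\in I$,

$$p(y\mid x)=p_0(y)+\sum_{k=1}^5\Big\{\frac{m_k(x)}{\tau(x)^k}-EZ^k\Big\}\pi_k(y),\qquad |y|\le3,$$

is a density bounded below by $\frac1{50}$. Given $X_1=x$, let $Y/\tau(x)$ have this density. Then $E(Y^k\mid X_1)=m_k(X_1)$ for $k\le5$.

*Step 3: its error.* By (18) and (19), uniformly on $\mathcal F$,

$$EY=f(0)+O(h^s),\qquad EY^2=V+O(V\omega_1),\qquad EY^3=3V\,EY,$$

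$$EY^4=3V^2+O(V^2\omega_2),\qquad EY^5=0,\qquad EY^6=O(V^3+h^{-5}).$$

Since $P(|X_1|>h)\ge\frac14$, the density of $Y$ is at least $c/\sqrt V$ on $[-3\sqrt V,3\sqrt V]$. Hence $\sigma^2=Var\,Y\asymp V$, and Lemma 2.2 applies to $(Y-EY)/(\sigma\sqrt n)$ with $m=n$. Expanding the central moments, we get

$$E(Y-EY)^3=O(1+V\omega_1),\qquad E(Y-EY)^5=O(V^2+V^2\omega_2),$$

$$E(Y-EY)^4-3\sigma^4=O(V+V^2\omega_1+V^2\omega_2).$$

Therefore

$$\lambda_3\le C(nV)^{-1/2}(V^{-1}+\omega_1),\qquad\lambda_4\le Cn^{-1}(V^{-1}+\omega_1+\omega_2),$$

$$\lambda_5\le Cn^{-3/2}V^{-1/2}(1+\omega_2),\qquad\lambda_6\le Cn^{-2}(1+V^{-3}h^{-5}).$$

By (17) and $V\le n$, all four are $O(\rho_*)$. So are $n^{-2}$ and the standardized bias $\sqrt n(EY-f(0))/\sigma$. Thus the mean of $n$ independent copies of $Y$, centered at $f(0)$ and standardized, has normal approximation error $O(\rho_*)$.

*Step 4: removing the randomization.* We use an elementary form of the idea of Dvoretzky, Wald and Wolfowitz (1951). Divide $I$ into $k$ equal cells. On each cell, let $W$ be the linearly reparametrized quantile function of the law which $Y$ has when $X_1$ is uniform on that cell. Put $W=0$ outside $I$. Then $\int W=\int m_1=1$.

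Let $\bar f$ be obtained by averaging $f$ over each cell. Under $\bar f$, the variables $W(X_1)$ and $Y$ have the same law. Under $f$, their total variation distance is therefore at most $\int|f-\bar f|\le Ck^{-\min(s,1)}$. Both are bounded by $3A/h$.

Now keep $n$ fixed and let $k\to\infty$. Uniformly on $\mathcal F$, the ratio of their variances tends to $1$, and the total variation distance between their $n$-fold sums tends to $0$. For large $k$, the function $W$ has all the required properties. ∎

**Proof of Theorem 2.5**

Take $V=C/h_n$ with $C$ large. For large $n$ we have $1\le V\le n$, $W_n\in\mathcal W(V)$ and $\sigma_{f_0}^2\ge cV$. We use the notation of the preceding lower bound, and may again assume that $\delta$ is small. Then (9) gives $\int U^2\ge cV$. Since $g(0)=0$, the function $U$ vanishes outside $[-h_n,h_n]$.

Choose a fixed $q\in Q$ which equals a positive constant near $0$. By (13), $cV\le M_2(q)\le CB^3\eta$, so $n\eta\ge c\sqrt{h_n/n}$. The Cauchy–Schwarz inequality and (14) give

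$$cV^2/h_n\le\int U^4\le CV^2(1+n^2\eta),$$

so $n\eta\ge c/(nh_n)$ for large $n$. The larger of $\sqrt{h_n/n}$ and $1/(nh_n)$ is at least $n^{-2/3}$. Since $n\eta=\delta+n^{-3}$, the lower bound follows.

For the converse, let $K(u)=(9-15u^2)/8+tP_4(u)$ on $[-1,1]$, where $P_4$ is the Legendre polynomial of degree 4. Then $\int K=1$ and $\int u^jK=0$ for $j=1,2,3$. Since $\int_{-1}^1P_4^3=36/1001\ne0$, the integral $\int K^3$ is a cubic polynomial in $t$. We take $t$ to be a real root.

On some interval, $K$ is strictly monotone with bounded derivative. As $f\ge\frac14$ and $\sigma_f^2\asymp1/h_n$, Lemma 2.2 applies with $m=nh_n$. From $\int K^3=0$ we get $EW_n(X_1)^3=O(1/h_n)$, so $\lambda_3=O(\sqrt{h_n/n})$. The quantities $\lambda_4,\lambda_5,\lambda_6$ are $O(1/m)$. The standardized bias is $O(\sqrt{nh_n}\,h_n^4)$, which is $O(\sqrt{h_n/n})$ when $h_n=O(n^{-1/4})$. ∎

**Proof of Theorem 2.6**

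*Step 1: minimizing $J$.* Consider all $K\ge0$ for which $\mu,R_2,R_3$ are finite and positive. The functional $J$ is invariant under $K(u)\mapsto aK(u/l)$ for $a,l>0$. Let $k(u)=2+\sqrt{4-3u^2}$ on $[-1,1]$ and $k=0$ elsewhere. For $|u|\ne1$, the number $k(u)$ is the unique minimizer over $v\ge0$ of

$$v^3-6v^2+9u^2v=v\{(v-3)^2+9(u^2-1)\}.$$

Hence $k$ is the almost everywhere unique minimizer of $R_3-6R_2+9\mu$. Differentiating in $a$ and $l$ shows that, at $k$,

$$3R_3-12R_2+9\mu=0,\qquad R_3-6R_2+27\mu=0.$$

Thus $R_2=12\mu$ and $R_3=45\mu$.

Any $K$ can be rescaled to satisfy these two relations. After this rescaling, $R_3-6R_2+9\mu=-18\mu(K)$, so $\mu(K)\le\mu(k)$. Therefore

$$J(K)=\frac{45^5}{12^8\mu(K)^2}\ge\frac{45^5}{12^8\mu(k)^2}=J(K_*),$$

with equality only for rescalings of $k$. Here $\mu(k)=\frac32+\frac{4\pi}{9\sqrt3}$.

*Step 2: the leading term.* For the lower bounds, we may pass to a subsequence along which $\delta=\Delta_n(W_n,f)=O(n^{-1/3})$. Write $\theta=f(0)$ and $R=R_2(W_n)$. Since the supports shrink, $R\to\infty$ and $\sigma_f^2\sim\theta R$. Put

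$$\xi=\frac{W_n(X_1)-\theta}{\sigma_f\sqrt n},\qquad b=nE\xi\sim\frac{f''(0)\sqrt n\,\mu(W_n)}{2\sqrt{\theta R}}.$$

The sum $S$ of $n$ independent copies of $\xi$ has mean $b$ and variance $1$, and converges in law to $Z$. Hence $b\to0$. By Feller's converse to the Lindeberg theorem,

$$nE[\xi^2;\ \xi>t]\to0\qquad\text{for every }t>0.\tag{20}$$

Let $H$ be a symmetric integrable variable, independent of $Z$, whose characteristic function vanishes outside $[-1,1]$. Fix a small $\varepsilon>0$, and let $G$ be the distribution function of $Z+\varepsilon H$. Then $G''(0)=0$, and $\sup|G^{(j)}-\Phi^{(j)}|\le C\varepsilon$ for $j\le4$.

Apply Fourier inversion and (3), with $T=1/\varepsilon$, to

$$n\{EG(y-\xi)-EG(y-Z/\sqrt n)\}.$$

The main term is the convolution of $P(S\le\cdot)-\Phi$ with the law of $Z/\sqrt n+\varepsilon H$, so its absolute value is at most $\delta$. The remainder is at most $C_\varepsilon\int_{-T}^T|D(t)|^2|t|^{-1}dt$. Since $E|S|$ is bounded, $|D(t)|\le C|t|$, and so $|D(t)|^2\le C_\varepsilon|t|^{1/4}\delta^{7/6}$. Thus the remainder is $o(n^{-1/3})$.

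Define

$$\begin{aligned}\Lambda_G(y,z)&=G(y-z)-G(y)+zG'(y)-\tfrac12z^2G''(y)\\&=-\tfrac12\int_0^z(z-t)^2G'''(y-t)dt.\end{aligned}$$

We have $nE\xi^2=1+b^2/n$. Also $\xi\ge-Cn^{-1/2}$, so replacing $\xi$ by its positive part $\xi^+$ changes $nE\Lambda_G(y,\xi)$ by $O(n^{-1/2})$. It follows that

$$\sup_y|nE\Lambda_G(y,\xi^+)-bG'(y)|\le\delta+o(n^{-1/3}).\tag{21}$$

*Step 3: testing at two points.* Put $y_1=\sqrt{2+2w}$, so that $\phi(y_1)=w\phi(0)$. For a function $v$, let

$$\mathcal Lv=\lambda v(0)-(1-\lambda)v(-y_1).$$

Take $\lambda=1$ if $f''(0)<0$. Otherwise define $\lambda\in(0,1)$ by $\lambda/(1-\lambda)=w(2-6w)/(3-5w)$. Set

$$\alpha=\mathcal L[(1-y^2)\phi(y)],\qquad\beta=-\operatorname{sign}(f''(0))\,\mathcal L\phi.$$

Substitution shows that, in both cases,

$$\alpha=5r\beta>0,\qquad\alpha+r\beta=d\,\phi(0).\tag{22}$$

For $z\ge0$, since $\phi''>0$ on $[y_1,\infty)$, we have

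$$\Lambda_\Phi(0,z)=z\phi(0)-\Phi(z)+\tfrac12\ge c\min(z,z^3),$$

$$-\Lambda_\Phi(-y_1,z)=\tfrac12\int_0^z(z-t)^2\phi''(y_1+t)dt\ge c\min(z^2,z^3).$$

Replacing $\Phi$ by $G$ changes these quantities by at most $C\varepsilon\min(z,z^3)$ and $C\varepsilon\min(z^2,z^3)$, respectively. The first of these bounds uses $G''(0)=0$. Consequently

$$\mathcal L\Lambda_G(\cdot,z)\ge(1-C\varepsilon)\mathcal L\Lambda_\Phi(\cdot,z)\ge0\qquad(z\ge0).$$

Moreover $\mathcal L\Lambda_\Phi(\cdot,z)\sim\alpha z^3/6$ as $z\to0$. Since $|\mathcal Lv|\le\sup|v|$, (21) yields, for some $t=t(\varepsilon)>0$,

$$\delta+o(n^{-1/3})\ge(1-C\varepsilon)\Big\{\frac\alpha6\,nE[(\xi^+)^3;\ \xi\le t]+\beta|b|\Big\}.\tag{23}$$

*Step 4: the lower bounds.* Let $\widetilde W=W_n1\{W_n\le\theta+t\sigma_f\sqrt n\}$. Then $\mu(\widetilde W)\le\mu(W_n)$, and $R_2(\widetilde W)\sim R$ by (20). Put

$$\gamma=\frac{R_3(\widetilde W)}{6\sqrt{\theta n}\,R^{3/2}}.$$

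The inequality $\{(v-\theta)^+\}^3\ge v^3-3\theta v^2$, valid for $v\ge0$, gives

$$\tfrac16nE[(\xi^+)^3;\ \xi\le t]\ge(1+o(1))\gamma-O(n^{-1/2}).$$

By (22) and the inequality of arithmetic and geometric means,

$$\begin{aligned}\alpha\gamma+\beta|b|&=\frac{d\phi(0)}6\Big(5\gamma+\frac{|b|}r\Big)\ge d\phi(0)\Big(\frac{\gamma^5|b|}r\Big)^{1/6}\\&\ge(1+o(1))\,\Gamma(f)J(\widetilde W)^{1/6}n^{-1/3}.\end{aligned}$$

Insert this in (23), use step 1, and let $\varepsilon\to0$. This proves (i).

In case (ii) we must have $nh_n\to\infty$ along the subsequence, since otherwise the atom of $\hat f_{W_n}$ at $0$ would contradict $\delta\to0$. Hence $\sup W_n=o(\sigma_f\sqrt n)$, and $\widetilde W=W_n$ for large $n$. Thus $J(\widetilde W)=J(K)$, which with step 1 proves (ii).

*Step 5: attainment.* In case (iii), put $m=nh_n\asymp n^{2/3}$ and $\zeta=\xi-E\xi$, and define $\gamma$ with $\widetilde W=W_n$. Then $nE\zeta^3\sim6\gamma\asymp m^{-1/2}$ and $nE\zeta^4=O(1/m)$. The choice of $h_n$ gives $|b|/\gamma\to r$.

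Let $\psi$ be the characteristic function of $\zeta$. For $|t|\le m^{1/6}$, Taylor expansion of $n\log\psi$ gives

$$\psi(t)^n=e^{-t^2/2}\Big\{1+\frac{nE\zeta^3}6(it)^3+O\Big(\frac{t^4+t^6}m\Big)\Big\}.$$

The kernel is strictly monotone with bounded derivative on some interval. Hence (4) holds, and it controls the range $m^{1/6}\le|t|\le m$. Applying (2) with $T=m$ and shifting by $b$, we obtain

$$\Delta_n(W_n,f)=\sup_y\phi(y)|\gamma(1-y^2)-b|+o(n^{-1/3})\sim\gamma\sup_y\phi(y)|d-y^2|.$$

The last supremum is $\phi(0)\max(d,2e^{-1-d/2})$, which equals $d\phi(0)$ for both values of $d$. Since $\gamma\sim(\gamma^5|b|/r)^{1/6}$, this proves (iii). ∎
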